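# Moment Ambiguity Sets on High-Dimensional Gaussian Scenario Trees: An Exact Limit and a Transition to Divergence Balls

Claude

*Autonomous unpublished manuscript*

**Abstract** In time-consistent distributionally robust multistage programming, each node of a scenario tree carries a moment ambiguity set supported on its children. We find the limit of this set when the $n$ children are independent Gaussian vectors in $\mathbb R^m$, the moments are empirical, the radii $\gamma_1>0$, $\gamma_2\ge1$ are fixed, and $m/n\to\tau\in(0,1)$. For costs that depend on a fixed number of prescribed linear forms, the worst-case expectation converges in probability to the value of an explicit infinite-dimensional convex program. If $\tau\ge2/3$ and $\gamma_1\ge(\gamma_2-1)/\tau$, this value depends only on the distribution of the cost. It is then the worst case over a one-parameter family of $\phi$-divergence balls, and is given by a minimization in two scalar variables. The constant $2/3$ is sharp: if $\tau<2/3$ and $\gamma_2>1$ is close enough to $1$, two costs with the same distribution can have different limits. Under a Lipschitz condition, the optimal value of the multistage problem converges as well.

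**Keywords** multistage stochastic programming · distributionally robust · scenario tree · random semidefinite program

**Mathematics Subject Classification** 90C15 · 90C22 · 60B20

## 1 Introduction

Multistage stochastic programs are usually solved on a scenario tree whose transition probabilities are not known exactly. Yu, Sun and Wang [1] obtain a time-consistent robust model by placing an ambiguity set at every node. Writing $\mathcal T(i)$ for the children of node $i$, their model is the recursion

$$
Q_i(x)=\min\{c_i^\top x'+\mathcal Q_i(x'):B_ix+A_ix'=b_i,\ x'\ge0\},\qquad 
\mathcal Q_i(x')=\max_{p\in\mathbb P_i}\sum_{j\in\mathcal T(i)}p_jQ_j(x'),\tag{1}
$$

with $\mathcal Q_i=0$ at the leaves. If the children carry the data $\eta_1,\dots,\eta_n\in\mathbb R^m$, then $\mathbb P_i$ is the set of Delage and Ye [2] on this support. It consists of the probability vectors $p$ with

$$
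\Big(\sum_jp_j\eta_j-\hat\mu\Big)^{\!\top}\hat\Sigma^{-1}\Big(\sum_jp_j\eta_j-\hat\mu\Big)\le\gamma_1,\qquad
\sum_jp_j(\eta_j-\hat\mu)(\eta_j-\hat\mu)^\top\preceq\gamma_2\hat\Sigma .\tag{2}
$$

Moment constraints are chosen in [1] in preference to a $\phi$-divergence. In the example solved there, $\hat\mu$ and $\hat\Sigma$ are computed from the children themselves, with $m=2$, $n=3$ and $\gamma_1=\gamma_2-1$. Small branching is natural, since a tree grows exponentially with the horizon. It also raises a question.

*When the number of children is comparable to the dimension, what does (2) protect against? Does it still use the positions of the scenarios, or has it become a divergence ball?*

Two difficulties stand in the way.

The first is the number of scenarios. The discretization theory of moment sets [3, 4] compares (2) with its continuous counterpart when the sample fills the support, which is far from true here. The available high-dimensional results concern $n$ of order $m^2$. There the threshold $m^2/4$ for fitting an ellipsoid to Gaussian points, which is dual to a strict feasibility problem for weighted second moments, has recently been established [5–8]. These results do not evaluate worst-case expectations for $n$ of order $m$.

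The second is that $p$ is chosen after the sample is seen. For weights independent of the sample, the largest generalized eigenvalue in (2) is described by the free compression norm of Belinschi, Collins and Nechita [9]. For weights that are prescribed functions of a projection, outlying eigenvalues are understood from phase retrieval [10, 11]. An optimal $p$ is in general of neither kind, because it can create or remove outliers. Related semidefinite programs have been studied through replica predictions [12] and through bounds from local algorithms [13].

This paper makes two contributions, both for Gaussian children, fixed radii, $m/n\to\tau\in(0,1)$, and costs depending on $k$ prescribed linear forms. First, we construct a limit of (2) on a Gaussian space and prove that worst-case expectations converge (Theorem 14). To our knowledge, no exact limit was known in this regime. Second, we solve the limit problem in two scalar variables when $\tau\ge2/3$ and $\gamma_1$ is large enough relative to $\gamma_2-1$ (Theorem 7). In this range the answer to the question is a union of divergence balls. For $\tau<2/3$ and $\gamma_2>1$ close to $1$, no such description is possible (Theorem 8). The ratio $2/3$ and the radii $(0.5,1.5)$ used in [1] lie in the solvable range.

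Several ideas are borrowed. We reveal the sample by the Gaussian conditioning of Bolthausen [14] and Bayati and Montanari [15]. The limit space is related to the tree basis of Jones and Pesenti [16], and Celentano [17] applied a Gaussian comparison after such conditioning. The ratio $n/m=3/2$ is known as the weak recovery threshold of real phase retrieval with orthogonal designs [18], and it arises here from the same kind of outlier.

Section 2 defines and analyzes the limit model. Section 3 proves convergence. Section 4 treats the multistage problem and an inventory example, and Section 5 concludes.

## 2 Problem Formulation and the Limit Model

We first consider a single node and write $\mathbb P_n$ for its ambiguity set.

**Assumption 1** *The vectors $\eta_1,\dots,\eta_n$ are independent $N(\mu,\Sigma)$ with $\Sigma\succ0$. Their empirical mean and covariance, normalized by $1/n$, are $\hat\mu$ and $\hat\Sigma$. We let $m,n\to\infty$ with $m/n\to\tau\in(0,1)$, while $\gamma_1>0$, $\gamma_2\ge1$ and $k\ge1$ are fixed. Finally, $y_j=V^\top(\eta_j-\mu)$ for a deterministic $m\times k$ matrix $V$ with $V^\top\Sigma V=I_k$.*

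The quantity of interest is

$$
\mathcal R_n(f)=\max_{p\in\mathbb P_n}\sum_jp_jf(y_j).
$$

Since (2) is affinely invariant, we take $\eta_j=(y_j,z_j)$ to be standard normal. On $\mathbb R^n$ we use $\langle a,b\rangle_n=\frac1n\sum_ja_jb_j$ and its norm $\|\cdot\|_n$, and we multiply vectors entrywise. The Euclidean norm is $|\cdot|$. Let

$$
E_n=\{(e^\top(\eta_j-\hat\mu))_{j\le n}:e\in\mathbb R^m\}.
$$

**Lemma 2** *We have $p\in\mathbb P_n$ if and only if $w=np$ satisfies*

$$
w\ge0,\quad\langle w,\mathbf 1\rangle_n=1,\quad \langle w,a\rangle_n\le\sqrt{\gamma_1}\|a\|_n,\quad\langle w,a^2\rangle_n\le\gamma_2\|a\|_n^2\qquad(a\in E_n).\tag{3}
$$

*For large $n$, with probability at least $1-e^{-cn}$, every such $w$ has all entries at most $C_0=11\gamma_2/\tau$.*

*Proof* The vector $a\in E_n$ defined by $e$ has $\|a\|_n^2=e^\top\hat\Sigma e$, which gives (3). Taking $e=\eta_l-\hat\mu$ and keeping only the $l$th term gives $p_l|\eta_l-\hat\mu|^2\le\gamma_2\lambda_{\max}(\hat\Sigma)$. With the stated probability, $\lambda_{\max}(\hat\Sigma)\le5$ by [19, Theorem II.13], and $|\eta_l-\hat\mu|^2\ge m/2$ for all $l$. □

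The limit model replaces $\mathbb R^n$ by an $L^2$ space. Let $Y\sim N(0,I_k)$ and $G_1,G_2,\ldots\sim N(0,1)$ be independent, and let $\mathcal F_L=\sigma(Y,G_1,\dots,G_L)$. For random variables, $\|\cdot\|$ is the $L^2$ norm.

The normalized Hermite polynomials in these variables form an orthonormal basis of $L^2$. Remove $1,Y_1,\dots,Y_k$ and list the rest as $h_1,h_2,\dots$ so that $h_i$ is $\mathcal F_{i-1}$-measurable. To do so, fix any list and take at step $i$ the first unused polynomial with this property. Put

$$
\mathcal N_L=\operatorname{span}\{1,Y_1,\dots,Y_k,h_1,\dots,h_L\},
$$

and define an isometry $U$ of $\mathcal N_0^\perp$ into itself by $Uh_i=G_i$.

**Definition 3** *Let*

$$
\mathcal E=\{\beta^\top Y+Uh+\sqrt\tau\,h:\ \beta\in\mathbb R^k,\ h\in\mathcal N_0^\perp\}.
$$

*The limit ambiguity set $\mathcal W$ consists of all $W\in L^\infty$ with*

$$
W\ge0,\quad \mathbb EW=1,\quad\mathbb E[Wa]\le\sqrt{\gamma_1}\|a\|,\quad\mathbb E[Wa^2]\le\gamma_2\|a\|^2\qquad(a\in\mathcal E).\tag{4}
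$$

*For integrable $f(Y)$, put $\mathcal R(f)=\sup_{W\in\mathcal W}\mathbb E[Wf(Y)]$.*

Thus $\mathcal E$ is the closed span of the $Y_l$ and the $G_i+\sqrt\tau h_i$. We write $\mathcal E_L$ for the span of the $Y_l$ and the first $L$ of these vectors.

For bounded $W$ with essential supremum $\bar W$, and for $s>\bar W$, define

$$
F(s)=s-\frac{1-\tau}{\mathbb E(s-W)^{-1}},\qquad R_s=\frac{s-F(s)}{s-W},\qquad\Lambda(W)=\inf_{s>\bar W}F(s).
$$

For $W\ge0$, $\Lambda$ is the free compression norm of [9]; we prove the properties that we need. Note that $\mathbb ER_s=1-\tau$. By Jensen's inequality, conditional expectation does not increase $\Lambda$, and

$$
\Lambda(W)\ge1+\tau(\bar W-1)\qquad\text{if }\mathbb EW=1.\tag{5}
$$

Let

$$
\mathcal C=\{\psi\in L^1:\ \psi\ge0,\ (\mathbb E\sqrt\psi)^2\ge(1-\tau)\mathbb E\psi\}.
$$

This is a convex cone by the reverse Minkowski inequality.

**Lemma 4** *For bounded $W$,*

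$$
\Lambda(W)=\sup_{0\ne\psi\in\mathcal C}\frac{\mathbb E[W\psi]}{\mathbb E\psi}=\sup_{\|\varphi-1\|^2=\tau}\frac{\mathbb E[W\varphi^2]}{\mathbb E\varphi^2}.
$$

*The infimum defining $\Lambda$ may be restricted to those $s$ with $\mathbb ER_s^2\le1-\tau$. If $W$ is a function of $Y$, the suprema may be restricted to functions of $Y$.*

*Proof* Call the two suprema $\Lambda_1$ and $\Lambda_2$. If $\|\varphi-1\|^2=\tau$, then $2\mathbb E\varphi=1-\tau+\mathbb E\varphi^2\ge2\sqrt{(1-\tau)\mathbb E\varphi^2}$. Hence $\varphi^2\in\mathcal C$ and $\Lambda_2\le\Lambda_1$. For $\psi\in\mathcal C$, the Cauchy–Schwarz inequality gives

$$
(1-\tau)\mathbb E\psi\le\mathbb E[(s-W)\psi]\;\mathbb E(s-W)^{-1},
$$

so $\Lambda_1\le F(s)$ for every $s$.

For the converse we use $\mathbb E[(s-W)R_s^2]=(1-\tau)(s-F(s))$. If $\mathbb ER_s^2=1-\tau$ for some $s$, then $\varphi=R_s$ is admissible and shows that $F(s)\le\Lambda_2$.

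Otherwise $\mathbb ER_s^2<1-\tau$ for all $s$, since this quantity is continuous and tends to $(1-\tau)^2$ as $s\to\infty$. Choose an event $B\subset\{W>2\bar W-s\}$ of small positive probability. Let $\varphi=R_s+c\,\mathbf 1_B/\sqrt{\mathbb P(B)}$, with $c>0$ chosen so that $\|\varphi-1\|^2=\tau$. As $\mathbb P(B)\to0$, we have $\limsup c\le1$ and $\mathbb E\varphi^2\to1-\tau$, while

$$
\limsup\mathbb E[(s-W)\varphi^2]\le(1-\tau)(s-F(s))+2(s-\bar W).
$$

Thus $F(s)\le\Lambda_2+2(s-\bar W)/(1-\tau)$. Now let $s\downarrow\bar W$. □

The following construction will be used twice. Let $e$ be $\mathcal F_L$-measurable with $\|e\|=1$. For $h\in\mathcal N_L^\perp$, the variable $Uh$ is centered Gaussian and independent of $\mathcal F_L$. Therefore

$$
Sh=e\,Uh\tag{6}
$$

is an isometry of $\mathcal N_L^\perp$ into itself, and its range is orthogonal to all $\mathcal F_L$-measurable functions. If $h^0\in\mathcal N_L^\perp$ is $\mathcal F_L$-measurable, the vectors $S^lh^0$, $l\ge0$, are pairwise orthogonal.

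**Lemma 5** *Every $W\in\mathcal W$ satisfies $\Lambda(W)\le\gamma_2$, and hence $W\le1+(\gamma_2-1)/\tau$. The supremum defining $\mathcal R(f)$ is attained.*

*Proof* Put $D=\gamma_2-W$. By Lemma 4 it suffices to prove $\mathbb E[D\varphi^2]\ge0$ for $\varphi=1+\sqrt\tau e$ with $\|e\|=1$. By density we may assume that $e$ is bounded and $\mathcal F_L$-measurable for all large $L$.

With $S$ as in (6), let $h=N^{-1/2}\sum_{l<N}S^lh_{L+1}$. Then $\|h\|=1$ and $\|h-Sh\|=\sqrt{2/N}$. The vector $a=Uh+\sqrt\tau h\in\mathcal E$ is therefore within $\sqrt{2/N}$ of $\varphi\,Uh$. Since $Uh$ is standard normal and independent of $\mathcal F_L$,

$$
0\le\mathbb E[Da^2]=\mathbb E[D\varphi^2]+O(N^{-1/2})+O\big(\|D-\mathbb E[D\mid\mathcal F_L]\|\big).
$$

Let $N,L\to\infty$. The upper bound on $W$ follows from (5). Thus $\mathcal W$ is bounded and weak\* closed in $L^\infty$, which gives attainment. □

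Completing the square shows that, for real $x,x'$, $\lambda>0$ and $w<s$,

$$
(s-\lambda-w)x^2+\lambda(x-x')^2\ge\lambda\Big(1-\frac{\lambda}{s-w}\Big)x'^2 .\tag{7}
$$

**Lemma 6** *Let $W$ be a bounded function of $Y$, let $s>\bar W$, and suppose that $\mathbb E[R_sYY^\top]\preceq I_k$. Then $\mathbb E[Wa^2]\le F(s)\|a\|^2$ for all $a\in\mathcal E$.*

*Proof* Write $a=X+\sqrt\tau h$ with $X=\beta^\top Y+Uh$. Apply (7) with $x=a$, $x'=X$ and $\lambda=s-F(s)$. Since $Uh$ is independent of $Y$ and $\mathbb E(1-R_s)=\tau$,

$$
\mathbb E[(F(s)-W)a^2]\ge\lambda\big(\mathbb E[(1-R_s)X^2]-\tau\|h\|^2\big)=\lambda\,\beta^\top\big(I_k-\mathbb E[R_sYY^\top]\big)\beta\ge0.\qquad\square
$$

Lemma 5 suggests keeping only the constraint on $\Lambda$. Define

$$
\mathcal D(f)=\sup\{\mathbb E[Wf(Y)]:\ W=W(Y)\text{ bounded},\ W\ge0,\ \mathbb EW=1,\ \Lambda(W)\le\gamma_2\}.
$$

The condition $\Lambda(W)<\gamma_2$ is equivalent to

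$$
\mathbb E\,\frac{s-\gamma_2}{s-W}<1-\tau\qquad\text{for some }s>\max\{\bar W,\gamma_2\}.\tag{8}
$$

Indeed, for $s>\gamma_2$ the inequality says that $F(s)<\gamma_2$. If $F(s)<\gamma_2$ at some $s\le\gamma_2$, then $\bar W<\gamma_2$, and (8) holds for $s$ slightly above $\gamma_2$.

For each $s$, (8) defines a $\phi$-divergence ball with $\phi(x)=(s-x)^{-1}-(s-1)^{-1}$ for $x<s$, and $\phi=+\infty$ otherwise. Hence, for $\gamma_2>1$, $\mathcal D$ is the worst case over the union of these balls.

**Theorem 7** *Let $f=f(Y)$ be integrable. Then $\mathcal R(f)\le\mathcal D(f)$, and*

$$
\mathcal D(f)=\inf_{c\in\mathbb R,\ d\ge0}\Big\{c+\gamma_2\mathbb E\psi:\ \psi=\max\{f-c,d\},\ \ (\mathbb E\sqrt\psi)^2\ge(1-\tau)\mathbb E\psi\Big\}.\tag{9}
$$

*Moreover, $\mathcal R(f)=\mathcal D(f)$ if $\tau\ge2/3$ and one of the following holds:*

*(a) $\gamma_1\ge(\gamma_2-1)/\tau$;*

*(b) $\gamma_1\ge\gamma_2-1$ and $\gamma_2\le1/(1-\tau)$.*

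*Proof* The inequality follows from Lemma 5 on replacing $W$ by $\mathbb E[W\mid Y]$.

To prove (9), restrict $W$ to the weak\* compact set $0\le W\le\gamma_2/\tau$, as (5) permits. By Lemma 4 and the minimax theorem,

$$
\mathcal D(f)=\inf_{c,\ \psi=\psi(Y)\in\mathcal C}\Big\{c+\gamma_2\mathbb E\psi+\frac{\gamma_2}\tau\mathbb E\chi\Big\},\qquad\chi=(f-c-\psi)_+ .
$$

The function $\chi+\frac{1-\tau}\tau\mathbb E\chi$ belongs to $\mathcal C$. Adding it to $\psi$ leaves the objective unchanged, so we may require $\psi\ge f-c$. Among nonnegative functions $\psi\ge f-c$ with a given mean, concavity shows that $\mathbb E\sqrt\psi$ is largest for one of the form $\max\{f-c,d\}$. This gives (9).

Now let $\tau\ge2/3$, and let $W$ be feasible for $\mathcal D$. We show that $W\in\mathcal W$. If $\mathbb ER_s^2\le1-\tau$, then $\operatorname{Var}R_s\le\tau(1-\tau)$. For a unit vector $e\in\mathbb R^k$ we have $\operatorname{Var}\big((e^\top Y)^2\big)=2$, so

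$$
\mathbb E[R_s(e^\top Y)^2]\le1-\tau+\sqrt{2\tau(1-\tau)}\le1 .
$$

Lemmas 4 and 6 now give the quadratic constraint in (4).

Elements of $\mathcal E$ have mean zero, so the linear constraint holds if $\operatorname{Var}W\le\gamma_1$. In case (a), this follows from $\operatorname{Var}W\le\bar W-1$ and (5).

In case (b), we may assume $\gamma_2>1$. Suppose that $\mathbb EW^2>\gamma_2$. Choose $x\in(0,1)$ so that $W_x=1+x(W-1)$ has $\mathbb EW_x^2=\gamma_2$. Hölder's inequality gives $(\mathbb E\sqrt{W_x})^2\ge1/\gamma_2\ge1-\tau$, so $W_x\in\mathcal C$. Taking $\psi=W_x$ in Lemma 4 yields $\Lambda(W_x)\ge\gamma_2$. This contradicts $\Lambda(W_x)=1+x(\Lambda(W)-1)<\gamma_2$. Hence $\operatorname{Var}W\le\gamma_2-1\le\gamma_1$. □

Without its constraint, (9) is the usual formula for the average value-at-risk with density bound $\gamma_2$. In particular, $\mathcal D(f)$ depends only on the law of $f(Y)$, as does the worst case over any union of $\phi$-divergence balls. The next result shows that $\mathcal R$ loses this property below $2/3$.

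**Theorem 8** *Let $\tau<2/3$ and $\gamma_1>0$. For all $\gamma_2>1$ sufficiently close to $1$, there are bounded functions $f,\tilde f$ such that $f(Y)$ and $\tilde f(Y)$ have the same law and $\mathcal R(f)<\mathcal R(\tilde f)$.*

*Proof* Let $\zeta$ be $\min\{Y_1^2,M\}$ standardized to mean $0$ and variance $1$, and put $R=1-\tau+\sqrt{\tau(1-\tau)}\,\zeta$. Then $\mathbb ER=\mathbb ER^2=1-\tau$. As $M\to\infty$,

$$
\inf R\to1-\tau-\sqrt{\tau(1-\tau)/2}>0,\qquad\beta:=\mathbb E[RY_1^2]\to1-\tau+\sqrt{2\tau(1-\tau)}>1 .
$$

Fix $M$ with $\inf R>0$ and $\beta>1$. Let $\tilde R$ be a nonincreasing function of $|Y_1|$ with the same law as $R$. Set $f=R^2$, $\tilde f=\tilde R^2$ and

$$
\lambda=\frac{\gamma_2-1}{\mathbb ER^{-1}-1},\qquad s=\gamma_2+\lambda,\qquad\tilde W=s-\lambda/\tilde R .
$$

Then $\mathbb E\tilde W=1$. For $\gamma_2$ close to $1$, we have $\tilde W\ge0$ and $\operatorname{Var}\tilde W\le\gamma_1$. For this density, $F(s)=\gamma_2$ and $R_s=\tilde R$. Also $\mathbb E[\tilde RYY^\top]\preceq(1-\tau)I_k$ by monotonicity. Lemma 6 gives $\tilde W\in\mathcal W$, whence

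$$
\mathcal R(\tilde f)\ge\mathbb E[\tilde W\tilde R^2]=\gamma_2(1-\tau).
$$

Suppose that some $W\in\mathcal W$ has $\mathbb E[WR^2]\ge\gamma_2(1-\tau)$, and put $D=\gamma_2-W$. By Lemmas 4 and 5, $R$ minimizes $\mathbb E[D\varphi^2]$ on the sphere $\|\varphi-1\|^2=\tau$, with value $0$. Thus $DR$ is a multiple of $1-R$. Since $\mathbb ED=\gamma_2-1$, we obtain $D=\lambda(1-R)/R$.

We now violate (4). Use (6) with $L=0$ and $e=(R-1)/\sqrt\tau$. Let $h^0=(R-\beta)Y_1/\sqrt\tau\in\mathcal N_0^\perp$, and let $h=\sum_{l\ge0}u^lS^lh^0$ for $u\in(0,1)$. Then $\|h\|^2=\|h^0\|^2/(1-u^2)$ and

$$
a:=\beta Y_1+Uh+\sqrt\tau h=RY_1+(1+u(R-1))\,Uh .
$$

Consequently,

$$
\mathbb E[Da^2]=\lambda\big(\beta-\mathbb E[R^2Y_1^2]\big)+\|h^0\|^2\frac{q(u)}{1-u^2},\qquad q(u)=\mathbb E\big[D(1+u(R-1))^2\big].
$$

Here $q(1)=0$, $q'(1)=-2\lambda\tau$ and $\tau\|h^0\|^2=\mathbb E[R^2Y_1^2]-\beta^2$. As $u\uparrow1$, we get $\mathbb E[Da^2]\to\lambda\beta(1-\beta)<0$, a contradiction. Since $\mathcal R(f)$ is attained, $\mathcal R(f)<\gamma_2(1-\tau)$. □

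## 3 Convergence of the Worst-Case Expectation

Assumption 1 is in force throughout this section. We first cite Gordon's escape theorem.

**Proposition 9** ([20, Corollary 3.4]) *Let $K$ be a closed subset of the unit sphere of a Euclidean space, and let $\omega=\mathbb E\max_{a\in K}g^\top a$ with $g$ standard normal. If $\omega<r/\sqrt{r+1}$, a uniformly random subspace of codimension $r$ meets $K$ with probability at most $3.5\exp\big(-(r/\sqrt{r+1}-\omega)^2/18\big)$.*

Let $y$ and $Z$ be the matrices with rows $y_j^\top$ and $z_j^\top$. Let $N_0\subset\mathbb R^n$ be spanned by $\mathbf 1$ and the columns of $y$, and let $Z_0$ be the projection of $Z$ onto $N_0^\perp$. Then $E_n$ is the orthogonal sum of the span of the centered columns of $y$ and the range of $Z_0$. By [19, Theorem II.13], with probability tending to one,

$$
\tfrac12(1-\sqrt\tau)|\theta|\le\|Z_0\theta\|_n\le3|\theta|\qquad(\theta\in\mathbb R^{m-k}).\tag{10}
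$$

Given vectors $g_1,g_2,\ldots\in\mathbb R^n$ and an $\mathcal F_L$-measurable $\varphi$, let $\varphi^{(n)}$ be the vector with entries $\varphi(y_j,g_{1j},\dots,g_{Lj})$.

**Lemma 10** *On an enlarged probability space, there are vectors $g_i\in\mathbb R^n$, orthonormal vectors $\theta_i\in\mathbb R^{m-k}$ and subspaces $N_i\subset\mathbb R^n$ such that, for each fixed $L$ and large $n$:*

*(i) the rows $(y_j,g_{1j},\dots,g_{Lj})$ are independent standard normal vectors;*

*(ii) $\|Z_0\theta_i-(G_i+\sqrt\tau h_i)^{(n)}\|_n\to0$ in probability for $i\le L$;*

*(iii) $N_L$ has dimension $k+1+L$ and contains $\varphi^{(n)}$ for every $\varphi\in\mathcal N_L$;*

*(iv) conditionally on $y$ and on $g_i,\theta_i,N_i$ for $i\le L$, the restriction $Z_L$ of $Z_0$ to $\{\theta_1,\dots,\theta_L\}^\perp$ is a standard Gaussian linear map into $N_L^\perp$.*

*Proof* We use induction, conditioning at each step on everything revealed earlier. At step $i$, the vector $h_i^{(n)}$ is already known. Let $\tilde h_i$ be its projection onto $N_{i-1}^\perp$, scaled so that $\|\tilde h_i\|_n=1$. If the projection vanishes, choose any such vector in $N_{i-1}^\perp$. Put $N_i=N_{i-1}+\mathbb R\tilde h_i$.

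Reveal $n^{-1}Z_{i-1}^\top\tilde h_i=r_i\theta_i$, where $|\theta_i|=1$ and $r_i>0$. The variable $nr_i^2$ is chi-square with $m-k-i+1$ degrees of freedom, so $r_i\to\sqrt\tau$. The projection of $Z_{i-1}$ onto $N_i^\perp$ is independent of this observation and is still standard Gaussian.

Reveal the value of that projection at $\theta_i$. Add an independent standard Gaussian vector in $N_i$, and call the sum $g_i$. Then $g_i$ is standard normal in $\mathbb R^n$ and independent of the past. The unrevealed part of the map is $Z_i$. This proves (i), (iii) and (iv).

Finally, $Z_0\theta_i$ equals $r_i\tilde h_i$ plus the projection of $g_i$ onto $N_i^\perp$. That projection is $g_i+o_P(1)$ in $\|\cdot\|_n$. The law of large numbers and the orthonormality of the Hermite polynomials give $\|\tilde h_i-h_i^{(n)}\|_n\to0$. Hence (ii) holds. □

**Lemma 11** *If $f(Y)$ is integrable, then $(\mathcal R_n(f)-\mathcal R(f))_+\to0$ in probability.*

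*Proof* Every subsequence has a further subsequence along which the following hold almost surely:

- the bound of Lemma 2, for large $n$;
- the limits in Lemma 10(ii), for all $i$;
- the law of large numbers for $\varphi$, $|\varphi|$ and $|f-\varphi|$, for all polynomials $\varphi$ in $Y,G_1,G_2,\ldots$ with rational coefficients.

Fix such an outcome, and let $w^n$ be optimal in (3). Pass to a subsequence along which $\mathcal R_n(f)$ tends to its upper limit and $\langle w^n,\varphi^{(n)}\rangle_n$ converges for every polynomial $\varphi$. Call the latter limit $\ell(\varphi)$.

For rational $\varphi$, we have $-C_0\mathbb E\varphi_-\le\ell(\varphi)\le C_0\mathbb E\varphi_+$. Polynomials are dense in $L^1$, so $\ell(\varphi)=\mathbb E[W\varphi]$ for some $0\le W\le C_0$ with $\mathbb EW=1$. Approximating $f$ in $L^1$ gives $\mathcal R_n(f)\to\mathbb E[Wf]$.

For $a\in\mathcal E_L$, Lemma 10(ii) shows that the distance from $a^{(n)}$ to $E_n$ tends to zero. Since the weights are bounded, (3) passes to the limit and gives (4) for this $a$. The union of the $\mathcal E_L$ is dense in $\mathcal E$, so $W\in\mathcal W$. □

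The converse must control all of $E_n$, including directions that are never revealed. The next lemma does this uniformly over weights, so that they may depend on later steps of Lemma 10.

**Lemma 12** *Let $W\ge0$ be bounded with $\Lambda(W)<\gamma$. There is $\delta>0$ with the following property. Fix $L\ge L_1$, and put $w^0=\mathbb E[W\mid\mathcal F_{L_1}]^{(n)}$. With probability tending to one,*

$$
\langle w,a^2\rangle_n\le\gamma\|a\|_n^2
$$

*for all $a$ in the range of $Z_L$ and all $w\in[0,\bar W]^n$ with $\|w-w^0\|_n\le2\delta$.*

*Proof* As in (8), choose $s>\max\{\bar W,\gamma\}$ such that $R(x)=(s-\gamma)/(s-x)$ satisfies $\mathbb ER(W)<1-\tau$. This function is convex and Lipschitz on $[0,\bar W]$.

Condition as in Lemma 10(iv). Let $K$ be the set of Euclidean unit vectors $a\in N_L^\perp$ such that $\sum_j(\gamma-w_j)a_j^2\le0$ for some admissible $w$. This set is closed.

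Let $g\in\mathbb R^n$ be a new standard normal vector. For $a\in K$, apply (7) with $\lambda=s-\gamma$ to the coordinates of $x=(g^\top a)a$ and $x'=g$. Summing gives

$$
(g^\top a)^2=|g|^2-|g-x|^2\le\sum_jR(w_j)g_j^2 .
$$

By the Cauchy–Schwarz and Jensen inequalities, the Gaussian width of $K$ therefore satisfies

$$
\frac{\omega^2}n\le\frac1n\sum_jR(w_j^0)+2\sqrt3\,\operatorname{Lip}(R)\,\delta\le\mathbb ER(W)+2\sqrt3\,\operatorname{Lip}(R)\,\delta+o_P(1).
$$

Choose $\delta$ so that the deterministic part of the right side is less than $1-\tau$. The range of $Z_L$ is a uniformly random subspace of $N_L^\perp$, of codimension $n-m-1=(1-\tau+o(1))n$. By Proposition 9, it misses $K$ with probability tending to one. □

**Lemma 13** *If $f(Y)$ is integrable, then $(\mathcal R(f)-\mathcal R_n(f))_+\to0$ in probability.*

*Proof* If $\gamma_2=1$, Lemma 5 gives $\mathcal W=\{1\}$, and uniform probabilities suffice. Let $\gamma_2>1$, $W\in\mathcal W$ and $\varepsilon\in(0,1)$. Constants in $O(\cdot)$ will depend only on $\tau,\gamma_1,\gamma_2$.

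By Lemma 5, we may take $\delta$ from Lemma 12 with $\gamma=\gamma_2+\varepsilon$. Put $J=\lceil\varepsilon^{-2}\rceil$. Choose $L_1<\dots<L_{J+1}$ successively so that

$$
\operatorname{dist}(W,\mathcal N_{L_1})\le\min\{\delta,\varepsilon\},\qquad
\mathcal E_{L_l}\subset\mathcal N_{L_{l+1}},\qquad
\operatorname{dist}(W\alpha,\mathcal N_{L_{l+1}})\le\varepsilon\|\alpha\|\quad(\alpha\in\mathcal E_{L_l}).\tag{11}
$$

This is possible because each $\mathcal E_L$ is a finite-dimensional space of polynomials and the $\mathcal N_L$ exhaust a basis of $L^2$.

Let $W'=\mathbb E[W\mid\mathcal F_{L_{J+1}}]$ and $w=(W')^{(n)}$. Then $W'$ satisfies (4) on $\mathcal E_{L_{J+1}}$. It also satisfies (11), since conditional expectation is a contraction that fixes $\mathcal N_{L_{J+1}}$. Moreover, $\|W'-\mathbb E[W\mid\mathcal F_{L_1}]\|\le\delta$. With probability tending to one, Lemma 12 thus applies to $w$ at each of the levels $L_2,\dots,L_{J+1}$.

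Take any $a\in E_n$ with $\|a\|_n=1$. Write $a=a_y+Z_0\theta$, where $a_y$ is a combination of the centered columns of $y$. By (10), $|\theta|=O(1)$. Hence some $l\le J$ satisfies

$$
\sum_{L_l<i\le L_{l+1}}(\theta^\top\theta_i)^2=O(\varepsilon^2).
$$

Discarding these coordinates gives $a=a'+a''+O(\varepsilon)$ in $\|\cdot\|_n$, where

$$
a'=a_y+\sum_{i\le L_l}(\theta^\top\theta_i)Z_0\theta_i,\qquad a''\in\operatorname{range}Z_{L_{l+1}}\subset N_{L_{l+1}}^\perp .
$$

Both parts have norm $O(1)$. By Lemma 10(ii), $a'=\alpha^{(n)}+o_P(1)$ for some $\alpha\in\mathcal E_{L_l}$ of norm $O(1)$. The law of large numbers is uniform on bounded subsets of these finitely many finite-dimensional spaces. Uniformly in $a$, it gives

$$
\langle w,a'\rangle_n\le\sqrt{\gamma_1}\|a'\|_n+o_P(1),\qquad\langle w,a'^2\rangle_n\le\gamma_2\|a'\|_n^2+o_P(1).
$$

By (11) and Lemma 10(iii), each of $w$, $a'$ and $wa'$ lies within $O(\varepsilon)+o_P(1)$ of $N_{L_{l+1}}$. Their inner products with $a''$ are therefore $O(\varepsilon)+o_P(1)$. In particular,

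$$
\|a'\|_n^2+\|a''\|_n^2=1+O(\varepsilon)+o_P(1).
$$

Lemma 12 gives $\langle w,a''^2\rangle_n\le(\gamma_2+\varepsilon)\|a''\|_n^2$. Combining these estimates, we obtain, uniformly over unit vectors $a\in E_n$,

$$
\langle w,a\rangle_n\le\sqrt{\gamma_1}+O(\varepsilon)+o_P(1),\qquad\langle w,a^2\rangle_n\le\gamma_2+O(\varepsilon)+o_P(1).
$$

We have $\langle w,\mathbf 1\rangle_n\to1$, and the vector $\mathbf 1$ satisfies both inequalities with right sides $0$ and $1$. For small $\varepsilon$, the vector

$$
(1-\sqrt\varepsilon)\frac{w}{\langle w,\mathbf 1\rangle_n}+\sqrt\varepsilon\,\mathbf 1
$$

therefore satisfies (3) with probability tending to one. Its objective value tends to $(1-\sqrt\varepsilon)\mathbb E[Wf]+\sqrt\varepsilon\,\mathbb Ef$. Let $\varepsilon\to0$, with $W$ chosen optimal. □

**Theorem 14** *Under Assumption 1, $\mathcal R_n(f)\to\mathcal R(f)$ in probability for every fixed Borel function $f$ with $\mathbb E|f(Y)|<\infty$. Moreover,*

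$$
\epsilon_n:=\sup_{\operatorname{Lip}(f)\le1}|\mathcal R_n(f)-\mathcal R(f)|\to0\quad\text{in probability}.
$$

*Proof* The first claim follows from Lemmas 11 and 13. For the second, we may assume $f(0)=0$. By the Arzelà–Ascoli theorem, these functions form a totally bounded set in the norm $\sup_v|f(v)|/(1+|v|^2)$. By Lemmas 2 and 5, with probability tending to one, both functionals are Lipschitz in this norm with a fixed constant. Apply the first claim to a finite net. □

**Remarks.**

(1) Theorem 14 shows that $\mathcal R$ does not depend on the chosen order of the $h_i$.

(2) Impose (4) only on $\mathcal E_L$, together with $W\le\gamma_2/\tau$. The result is a moment problem with finitely many moments in $k+L$ variables. By weak\* compactness, its value decreases to $\mathcal R(f)$ as $L\to\infty$.

## 4 Application to the Multistage Model and an Inventory Problem

Consider (1) with a fixed horizon $T$ and stagewise independent Gaussian data. Let $A_t,c_t$ be deterministic, and let $B_t,b_t$ be fixed functions of $k$ standardized linear forms $y$ of the stage-$t$ data. Every non-leaf node has $n$ children that satisfy Assumption 1. The samples at different nodes may be dependent or identical.

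Define the limit recursion by $\bar{\mathcal Q}_T=0$ and

$$
\bar Q_t(x,y)=\inf\{c_t^\top x'+\bar{\mathcal Q}_t(x'):B_t(y)x+A_tx'=b_t(y),\ x'\ge0\},\qquad\bar{\mathcal Q}_{t-1}(x)=\mathcal R\big(\bar Q_t(x,\cdot)\big).
$$

**Theorem 15** *Suppose that $\bar Q_t(x,\cdot)$ is finite and $\kappa$-Lipschitz for all $t\ge2$ and $x\ge0$, and that the limit problem has a finite optimal value. Then the root cost-to-go function of (1) converges to $\bar{\mathcal Q}_1$ in probability, uniformly on $x\ge0$. The optimal value of (1) converges in probability to that of the limit problem.*

*Proof* For a node $i$ at stage $t$, let $e_i=\sup_{x\ge0}|\mathcal Q_i(x)-\bar{\mathcal Q}_t(x)|$. Let $\epsilon_{n,i}$ be the error of Theorem 14 at this node. The tree has polynomially many nodes. Hence the event $A$ that the bound of Lemma 2 holds at all of them has probability tending to one.

For a child $j$ of $i$, we have $|Q_j(x)-\bar Q_{t+1}(x,y_j)|\le e_j$. Therefore, on $A$,

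$$
e_i\le\kappa\,\epsilon_{n,i}+\frac{C_0}n\sum_{j\in\mathcal T(i)}e_j .
$$

Also $\epsilon_{n,i}\le C_0\big(\frac1n\sum_j|y_j|+\mathbb E|Y|\big)$ on $A$, and this bound is uniformly integrable. Theorem 14 gives $\mathbb E[\epsilon_{n,i}\mathbf 1_A]\to0$, uniformly in $i$. Backward induction yields $\mathbb E[e_i\mathbf 1_A]\to0$. The two optimal values differ by at most the error at the root. □

The Lipschitz hypothesis holds, for example, if the $B_t$ are constant, the $b_t$ are Lipschitz, $c_t\ge0$, and recourse is complete. This follows by backward induction from Hoffman's bound [21]. Under the conditions for equality in Theorem 7, the limit is the nested risk-averse program built from (9).

As an illustration, let $Y$ be the standardized total demand for $m$ products. Suppose that the stock is set so that the stock-out event $B$ has nominal probability $\beta\in(0,1-\tau]$. Conditioning on $\mathbf 1_B$ shows that $\mathcal D(\mathbf 1_B)$ is attained by a density $W=1+x(\mathbf 1_B-\beta)$ with $0\le x\le1/\beta$. For it, $\Lambda(W)=1+x(\Lambda(\mathbf 1_B)-\beta)$.

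By Lemma 4, $\Lambda(\mathbf 1_B)$ is the largest value of $\|\mathbf 1_B\varphi\|^2$ over nonnegative unit vectors $\varphi$ within angle $\arcsin\sqrt\tau$ of the constant $1$. This value is $\sin^2(\arcsin\sqrt\beta+\arcsin\sqrt\tau)$. Under the conditions for equality in Theorem 7, the worst-case stock-out probability therefore converges to

$$
\min\left\{1,\ \beta+\frac{(\gamma_2-1)\,\beta(1-\beta)}{\big(\sqrt{\beta(1-\tau)}+\sqrt{\tau(1-\beta)}\big)^2-\beta}\right\}.
$$

Take $\tau=2/3$ and $(\gamma_1,\gamma_2)=(0.5,1.5)$, the ratio and radii of the example in [1], and let $\beta=0.05$. Condition (b) of Theorem 7 holds, and the limit is about $0.079$.

With the true moments and unrestricted support, the same radii allow a stock-out probability above $0.53$. This is achieved by a two-point law for $Y$ with mean $\sqrt{0.5}$, variance $1$ and upper atom just above $1.645$. In high dimension, the tree therefore retains only a small part of the protection given by the continuous moment model.

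## 5 Conclusion

For Gaussian scenario trees with branching proportional to the dimension, we found the exact limit of the nodewise moment ambiguity set, as seen by costs that depend on finitely many prescribed linear forms. With asymptotically at most $3m/2$ children and a sufficiently wide mean constraint, the limit is described by divergence balls and ignores where the scenarios lie. With a larger ratio of children to dimension, the positions matter, at least when $\gamma_2>1$ is close to $1$.

The results are asymptotic and give no rate, so they do not evaluate the small instance in [1] itself. Outside the range of Theorem 7, the limit is characterized by (4), but we have no closed formula for it. Non-Gaussian samples, and linear forms chosen after the sample is seen, remain open.

## References

1. Yu, H., Sun, J., Wang, Y.: A time-consistent Benders decomposition method for multistage distributionally robust stochastic optimization with a scenario tree structure. Comput. Optim. Appl. 79(1), 67–99 (2021)
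2. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. 58(3), 595–612 (2010)
3. Liu, Y., Pichler, A., Xu, H.: Discrete approximation and quantification in distributionally robust optimization. Math. Oper. Res. 44(1), 19–37 (2019)
4. Liu, Y., Yuan, X., Zhang, J.: Discrete approximation scheme in distributionally robust optimization. Numer. Math. Theor. Meth. Appl. 14(2), 285–320 (2021)
5. Bandeira, A.S., Maillard, A.: Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787
6. Misiakiewicz, T., Wen, G.G.: The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184 (2026)
7. de la Cerda, S., Potechin, A., Tulsiani, M., Xu, J.: Sharp phase transition for ellipsoid fitting. arXiv:2608.12415 (2026)
8. Koehler, F., Sohn, Y.: Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372 (2026)
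9. Belinschi, S., Collins, B., Nechita, I.: Eigenvectors and eigenvalues in a random subspace of a tensor product. Invent. Math. 190, 647–697 (2012)
10. Lu, Y.M., Li, G.: Phase transitions of spectral initialization for high-dimensional non-convex estimation. Inf. Inference 9(3), 507–541 (2020)
11. Dudeja, R., Bakhshizadeh, M., Ma, J., Maleki, A.: Analysis of spectral methods for phase retrieval with random orthogonal matrices. IEEE Trans. Inf. Theory 66(8), 5182–5203 (2020)
12. Javanmard, A., Montanari, A., Ricci-Tersenghi, F.: Phase transitions in semidefinite relaxations. Proc. Natl. Acad. Sci. USA 113(16), E2218–E2223 (2016)
13. Fan, Z., Montanari, A.: How well do local algorithms solve semidefinite programs? In: Proceedings of STOC (2017)
14. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. 325, 333–366 (2014)
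15. Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57(2), 764–785 (2011)
16. Jones, C., Pesenti, L.: Fourier analysis of iterative algorithms. arXiv:2404.07881 (2024)
17. Celentano, M.: Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. Ann. Probab. 52(3), 923–954 (2024)
18. Maillard, A., Loureiro, B., Krzakala, F., Zdeborová, L.: Phase retrieval in high dimensions: statistical and computational phase transitions. In: Advances in Neural Information Processing Systems 33 (2020)
19. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland (2001)
20. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, pp. 84–106. Springer (1988)
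21. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49(4), 263–265 (1952)
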